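# Cost-minimization games and risk-averse equilibria in energy markets: the exact threshold for approximate equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract** Equilibria of energy markets can be modeled by complementarity problems, in which agents maximize profit, or by games, in which they minimize cost. The two formulations are known to agree for risk-neutral agents. We determine how closely they can be made to agree under risk aversion, for two-stage markets with price-taking agents, free shutdown and no risk trading. To every family of strictly monotone coherent risk measures we associate a threshold $\Gamma\in[1,\infty]$. For $\gamma\ge\Gamma$, the variational equilibria of an explicit game solve the profit model with exact dispatch and with investments that are optimal up to a factor $\gamma$ on operating profit. For $\gamma<\Gamma$, there is a market in which no cost-minimization game achieves this. In particular, exact equivalence holds in all markets if and only if all agents use the same expectation. For linear capacity expansion models, $\Gamma$ is also the worst ratio between the cost of an exact equilibrium and the cost of the game solution. For these models, with fixed finite sets of scenarios and risk measures, every factor above $\Gamma$ is attained by one linear program, while attaining any factor strictly between $1$ and $\Gamma$ is PPAD-hard.

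## 1 Introduction

Investments in generation capacity are decided long before demand, fuel prices and renewable output are known. The resulting risk can seldom be sold in financial markets, so each company evaluates it with its own criterion. Planners, on the other hand, mostly work with models that minimize cost. It is therefore important to know how much a cost-based model can say about a market of risk-averse profit maximizers.

Luna, Sagastizábal and Solodov [10] compared the two points of view, for a setting that covers the capacity expansion model of Ehrenmann and Smeers [6]. By their Theorem 7, a variational equilibrium of the risk-averse cost game solves a complementarity problem in which agents hedge their costs but take revenues in expectation. By their Corollary 8, the game is equivalent to the profit model when all agents are risk neutral. Both models are studied further in [11].

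Later work showed that a complete market for risk restores the link with optimization [15], [14]. Without such a market, equilibria can be inefficient and non-unique [1], [8], and integer programming has been used to compute them [4]. To our knowledge, these works give neither a necessary and sufficient condition for the equivalence in the absence of risk trading, nor a sharp measure of its failure.

In this work we give both. We consider price-taking agents who can shut down at no cost, and whose risk measures belong to a given family $\mathscr R$ of strictly monotone coherent measures. In a *$\gamma$-equilibrium*, spot markets clear competitively, and no agent wants to change its investment if staying multiplies its operating profit by $\gamma$. A single number $\Gamma=\Gamma(\mathscr R)$ answers three questions.

- *Which factors can a cost-minimization game guarantee in all markets?* Exactly those with $\gamma\ge\Gamma$. Below $\Gamma$, even a game designed for the particular market can fail (Theorem 6). The case $\gamma=1$ gives the risk-neutral equivalence of [10] and its converse (Corollary 7).
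- *How expensive can an exact equilibrium of a linear capacity market be?* At most $\Gamma$ times the solution of the game, and this is sharp (Theorem 9).
- *Can another efficient method do better than the game?* Not unless PPAD has polynomial-time algorithms. For capacity markets with fixed finite sets of scenarios and risk measures, each factor $1<\gamma<\Gamma$ is PPAD-hard (Theorem 13).

For the combinations of mean and Average Value-at-Risk used in [10], we obtain $\Gamma=1/(1-\kappa)$, where $\kappa<1$ is the largest weight given to the tail. This needs a mild condition on the scenario probabilities (Proposition 5).

The positive statements have short proofs once $\Gamma$ is identified, and most of the work goes into the matching negative ones. Several ingredients come from elsewhere. Adjusting investment costs agent by agent is akin to the plant-specific discount rates discussed in [5]. Lemma 4 is a multiplicative version of the separation arguments used for common priors in [16], [2]. Theorem 9 is in the spirit of the price of risk aversion in routing [12]. The fixed-point equation in Section 6 is a weighted form of the one for public goods on directed networks, which was proved PPAD-hard in [13]. What we add there is a market that enforces this equation for every $\gamma<\Gamma$.

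Our notation is as follows. We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $[\cdot]^+$ for the componentwise positive part, and $1_A$ for the indicator of an event $A$. Relations between random variables hold almost surely. When the sample space is finite, every scenario $k$ has positive probability and $1_k:=1_{\{k\}}$. The factor $\gamma\ge1$ is always finite.

## 2 A Market with Risk-Averse Agents

We use the stochastic model of [10, Section 6], with integrable decisions and bounded prices.

### 2.1 Risk Measures

Let $(\Omega,\mathscr F,\mathbb P)$ be a probability space. A coherent risk measure on $L_1$ is given by $\rho(Y)=\sup_{x\in\mathscr Q_\rho}\mathbb E[xY]$, where the envelope $\mathscr Q_\rho$ is a nonempty, closed, convex and bounded set of probability densities in $L_\infty$. The value of a random profit $Y$ is

$$U_\rho(Y):=-\rho(-Y)=\inf_{x\in\mathscr Q_\rho}\mathbb E[xY].\tag{1}$$

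This function is monotone, positively homogeneous, superadditive and continuous on $L_1$, and $U_\rho(1)=1$.

We fix a nonempty family $\mathscr R$ of such measures, and assume that each is strictly monotone:

**(H1)** $U_\rho(1_A)>0$ whenever $\mathbb P(A)>0$.

It follows that $U_\rho(Y)>0$ for every nonzero $Y\ge0$. The main example is $\rho=(1-\kappa)\mathbb E+\kappa\,AV@R_\varepsilon$ with $\kappa\in[0,1)$ and tail probability $\varepsilon\in(0,1)$. Its envelope is

$$\mathscr Q_\rho=\{x:\ \mathbb E[x]=1,\ \ 1-\kappa\le x\le 1-\kappa+\kappa/\varepsilon\}.\tag{2}$$

### 2.2 Agents, Prices, and Equilibria

A *market* has finitely many agents. Agent $i$ has a risk measure $\rho^i\in\mathscr R$, possibly shared with other agents, and we write $U^i:=U_{\rho^i}$. The agent chooses a deterministic investment $z^i$ at cost $I^i(z^i)$. It then chooses a random operation vector $q^i\in L_1$ at cost $c^i(q^i):=c^i(q^i(\cdot),\cdot)$, and sells $S^iq^i$ for a given matrix $S^i$.

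The pair $(z^i,q^i)$ is *admissible* if $c^i(q^i)\in L_1$ and $(z^i,q^i(\omega))\in X^i(\omega)$ almost surely. In every market we assume that shutting down is free:

**(H2)** $c^i(0,\omega)=0$, and $(z,0)\in X^i(\omega)$ whenever $(z,q)\in X^i(\omega)$.

Given a demand $D\in L_1$, a *plan* consists of admissible pairs and a deficit $q^0\ge0$ such that

$$\sum_i S^iq^i+q^0=D.\tag{3}$$

The price $\pi\in L_\infty$ is tied to a cap $PC\in L_\infty$ by

$$0\le q^0\perp PC-\pi\ge0.\tag{4}$$

The operating profit of agent $i$ at this price is $\Pi^i(q):=\langle\pi,S^iq\rangle-c^i(q)$.

An *equilibrium* is a plan and a price satisfying (4), such that each agent maximizes $U^i(\Pi^i(q))-I^i(z)$ over its admissible pairs. This is the complementarity model (33)–(34) of [10]. We relax only the investment decision.

**Definition 1 (Approximate Equilibrium).** A plan $(\bar z,\bar q,\bar q^0)$ and a price $\pi$ form a *$\gamma$-equilibrium* if (4) holds and, for every agent $i$,

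$$\Pi^i(\bar q^i)\ge\Pi^i(q)\quad\text{whenever }(\bar z^i,q)\text{ is admissible},\tag{5}$$

$$\gamma\,U^i(\Pi^i(\bar q^i))-I^i(\bar z^i)\ \ge\ U^i(\Pi^i(q))-I^i(z)\quad\text{for all admissible }(z,q).\tag{6}$$

By (H2) and (5), $\Pi^i(\bar q^i)\ge0$, so the definition becomes weaker as $\gamma$ grows.

The 1-equilibria are precisely the equilibria. Indeed, if (5) failed at an equilibrium, the agent could switch to $q$ on the event $\{\Pi^i(q)>\Pi^i(\bar q^i)\}$. By (H1) and superadditivity, this would strictly increase its objective.

### 2.3 Games with Cost-Minimizing Players

To make our negative result strong, we allow a wide class of games.

**Definition 2 (Cost Game).** In a *cost game*, agent $i$ minimizes $\varphi^i(I^i(z^i),c^i(q^i))$, a representative of the consumers minimizes $\varphi^0(\langle PC,q^0-D\rangle)$, and (3) is a shared constraint. The functionals are real-valued and satisfy two conditions:

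- each $\varphi^i$, $i\ge1$, is nondecreasing in its first argument;
- $\varphi^0(Y)<\varphi^0(Y')$ whenever $Y'-Y$ is bounded below by a positive constant.

The game is played under a probability with a bounded density $\xi>0$. A plan is a *variational equilibrium* (VE), with multiplier $\pi\in L_\infty$, if each agent's pair minimizes $\varphi^i-\mathbb E[\xi\langle\pi,S^iq^i\rangle]$ over its admissible pairs, and the deficit minimizes $\varphi^0-\mathbb E[\xi\langle\pi,q^0\rangle]$ over $q^0\ge0$ in $L_1$.

The game (35)–(36) of [10] is the case $\xi\equiv1$, $\varphi^i(a,Y)=a+\rho^i(Y)$ and $\varphi^0=\rho^0$.

Every VE minimizes the sum of the players' objectives over all plans. To see this, add the players' optimality inequalities and note that the multiplier terms cancel, by (3).

## 3 The Threshold of a Family of Risk Measures

The threshold measures how well a single expectation can imitate all the valuations $U_\rho$ on nonnegative profits.

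**Definition 3 (Calibration).** A *calibration at level $\gamma$* is a bounded probability density $\xi$ together with numbers $t_\rho>0$ such that

$$U_\rho(Y)\ \le\ t_\rho\,\mathbb E[\xi Y]\ \le\ \gamma\,U_\rho(Y)\qquad\text{for all }\rho\in\mathscr R,\ 0\le Y\in L_1.\tag{7}$$

The *threshold* $\Gamma$ is the infimum of the levels at which a calibration exists, with $\inf\emptyset=\infty$.

By (H1), a calibration has $\xi>0$. If $\Omega$ and $\mathscr R$ are finite, then $\Gamma<\infty$, because $\min_kU_\rho(1_k)\sum_kY(k)\le U_\rho(Y)\le\sum_kY(k)$ for $Y\ge0$.

All our negative results rest on the following dual description.

**Lemma 4 (An Alternative).** *If $\gamma\ge\Gamma$, there is a calibration at level $\gamma$. If $\gamma<\Gamma$, there are finitely many measures $\rho_j\in\mathscr R$, not necessarily distinct, functions $0\le m_j,n_j\in L_\infty$, and a constant $\sigma>0$ such that*

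$$U_{\rho_j}(m_j)>\gamma\,U_{\rho_j}(n_j)\ \text{ for all }j,\qquad\sum_j(n_j-m_j)\ge\sigma.\tag{8}$$

*The functions $m_j,n_j$ can be taken bounded below by a positive constant.*

*Proof.* We first show that, for each $\gamma$, exactly one of the systems (7) and (8) is solvable.

If both were, then $t_{\rho_j}\mathbb E[\xi m_j]\ge U_{\rho_j}(m_j)>\gamma U_{\rho_j}(n_j)\ge t_{\rho_j}\mathbb E[\xi n_j]$ for each $j$. Hence $\mathbb E[\xi\sum_j(n_j-m_j)]<0$, which contradicts (8).

Suppose now that (8) is not solvable. Let $\mathscr K$ be the set of all finite nonempty sums $\sum_j(n_j-m_j)$ whose terms satisfy the first condition in (8). This set contains $-1$ and is closed under addition and positive scaling, so it is convex. By assumption it misses the interior of the nonnegative cone of $L_\infty$. Separating the two cones gives a nonzero continuous linear functional $\Lambda$ on $L_\infty$ that is nonpositive on $\mathscr K$ and nonnegative on nonnegative functions. We normalize it by $\Lambda(1)=1$.

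Fix $\rho\in\mathscr R$ and nonzero bounded $m,n\ge0$. If $0<\alpha<U_\rho(m)/(\gamma U_\rho(n))$, then $\alpha n-m\in\mathscr K$, so $\alpha\Lambda(n)\le\Lambda(m)$. Letting $\alpha$ increase to its bound,

$$\frac{\Lambda(n)}{U_\rho(n)}\le\gamma\,\frac{\Lambda(m)}{U_\rho(m)}.$$

Define $1/t_\rho$ as the infimum of $\Lambda(m)/U_\rho(m)$ over such $m$. Taking $n=1$, and then $m=1$, shows that $1\le t_\rho\le\gamma$. Therefore $U_\rho\le t_\rho\Lambda\le\gamma U_\rho$ on bounded nonnegative functions.

For any $x\in\mathscr Q_\rho$ we get $|\Lambda(Y)|\le\Lambda(|Y|)\le\gamma\|x\|_\infty\mathbb E|Y|$. Thus $\Lambda$ extends continuously to $L_1$ and is represented by a bounded probability density $\xi$. Truncation and continuity give (7).

Finally, a solution of (7) remains one when $\gamma$ increases, and a solution of (8) remains one when $\gamma$ increases slightly. Hence (7) is solvable exactly when $\gamma\ge\Gamma$. Adding the same small positive constant to all $m_j$ and $n_j$ preserves (8), which proves the last assertion. □

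In (8), each agent strongly prefers $m_j$ to $n_j$, although the $n_j$ together deliver more in every scenario. We next compute the threshold in the main cases.

**Proposition 5 (Values of the Threshold).**

1. *$\Gamma=1$ if and only if $\mathscr R$ consists of a single functional of the form $Y\mapsto\mathbb E[\xi Y]$.*
2. *Let $\mathscr R$ consist of measures of the form (2), and let one of them, with parameters $(\kappa,\varepsilon)$, have the largest weight $\kappa$. If $\Omega$ has a finite partition into events of probability at most $1-\varepsilon$, then $\Gamma=1/(1-\kappa)$.*
3. *If $\Omega$ is finite and $\mathscr R=\{\rho\}$, then $\displaystyle\Gamma=\min_{x\in\mathscr Q_\rho}\max_{k\in\Omega}\frac{x(k)\mathbb P(k)}{U_\rho(1_k)}$.*

*Proof.* At level $1$, taking $Y=1$ in (7) gives $t_\rho=1$, so $U_\rho(Y)=\mathbb E[\xi Y]$ for $Y\ge0$. Adding constants and using continuity extends this identity to $L_1$. The converse is clear, and item 1 follows.

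For the other items, consider a finite partition $(A_k)$ and numbers $y_k\ge0$. Any calibration at level $\gamma$ gives

$$U_\rho\Big(\sum_ky_k1_{A_k}\Big)\le\sum_ky_k\,t_\rho\mathbb E[\xi1_{A_k}]\le\gamma\sum_ky_kU_\rho(1_{A_k}).\tag{9}$$

In item 2, each envelope contains the density $1$, and all its densities are at least $1-\kappa$. So $\xi\equiv1$ and $t_\rho=1$ form a calibration at level $1/(1-\kappa)$. Now take the measure with parameters $(\kappa,\varepsilon)$ and an event $A$ of the partition. The density $1-\kappa+\kappa1_{A^c}/\mathbb P(A^c)$ belongs to (2), so $U_\rho(1_A)=(1-\kappa)\mathbb P(A)$. With all $y_k=1$, inequality (9) reads $1\le\gamma(1-\kappa)$.

In item 3, suppose $x\in\mathscr Q_\rho$ satisfies $x(k)\mathbb P(k)\le\gamma U_\rho(1_k)$ for all $k$. For $Y\ge0$, superadditivity gives

$$U_\rho(Y)\le\mathbb E[xY]\le\gamma\sum_kY(k)U_\rho(1_k)\le\gamma U_\rho(Y),$$

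so $\Gamma\le\gamma$. Conversely, (9) says that $\min_{x\in\mathscr Q_\rho}\sum_kY(k)\big(x(k)\mathbb P(k)-\gamma U_\rho(1_k)\big)\le0$ for every $Y$ in the unit simplex. By the minimax theorem, a single $x$ works for all $Y$. □

## 4 Relation between Games and Equilibria

Given a calibration, put $t_i:=t_{\rho^i}$. The *calibrated game* is the cost game with density $\xi$ and the objectives

$$\textbf{Agents: }\ \frac{I^i(z^i)}{t_i}+\mathbb E[\xi\,c^i(q^i)],\qquad\textbf{Consumers: }\ \mathbb E[\xi\langle PC,q^0-D\rangle].\tag{10}$$

Its parameters depend on $\mathscr R$ and the level, but not on technologies or demand.

**Theorem 6 (Threshold for the Equivalence).** *Assume (H1) and (H2).*

1. *Let $\gamma\ge\Gamma$ and take a calibration at level $\gamma$. In every market, each VE of the calibrated game, priced at its multiplier, is a $\gamma$-equilibrium. Conversely, each equilibrium is a $\gamma$-equilibrium of the risk-neutral market with valuation $\mathbb E[\xi\,\cdot\,]$ and investment costs $\gamma I^i/t_i$.*
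2. *Let $\gamma<\Gamma$. There is a market with one good, affine costs and linear constraints that has equilibria, and in which every $\gamma$-equilibrium is dominated in the following sense. Some other plan has a strictly smaller investment cost for every agent, the same operating costs, and a deficit smaller by at least a positive constant. In this market, no VE of any cost game is a $\gamma$-equilibrium, at any price.*

*Proof.* For item 1, we use the following consequence of (H2). If $(z,q)$ is admissible and $q':=q1_{\{\Pi^i(q)\ge0\}}$, then $(z,q')$ is admissible and $\Pi^i(q')=[\Pi^i(q)]^+$.

Consider a VE $(\bar z,\bar q,\bar q^0)$ with multiplier $\pi$. Since $\xi>0$, the optimality condition of the consumers' representative is (4). The pair $(\bar z^i,\bar q^i)$ maximizes $t_i\mathbb E[\xi\Pi^i(q)]-I^i(z)$, so the switching argument after Definition 1 gives (5). In particular, $\Pi^i(\bar q^i)\ge0$. For any admissible $(z,q)$, monotonicity and (7) yield

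$$\begin{aligned}U^i(\Pi^i(q))-I^i(z)&\le t_i\mathbb E[\xi\Pi^i(q')]-I^i(z)\\&\le t_i\mathbb E[\xi\Pi^i(\bar q^i)]-I^i(\bar z^i)\le\gamma U^i(\Pi^i(\bar q^i))-I^i(\bar z^i).\end{aligned}$$

This is (6).

Conversely, an equilibrium satisfies (4) and (5), and

$$\begin{aligned}\tfrac{t_i}{\gamma}\mathbb E[\xi\Pi^i(q)]-I^i(z)&\le U^i(\Pi^i(q'))-I^i(z)\\&\le U^i(\Pi^i(\bar q^i))-I^i(\bar z^i)\le t_i\mathbb E[\xi\Pi^i(\bar q^i)]-I^i(\bar z^i).\end{aligned}$$

Multiplying by $\gamma/t_i$ gives (6) for the risk-neutral market.

For item 2, take a solution of (8) and choose $0<\beta<\min_j\big(U_{\rho_j}(m_j)-\gamma U_{\rho_j}(n_j)\big)$. Agent $j$ has the risk measure $\rho_j$, no operating cost, $S^j=1$, and

$$I^j(z)=\beta(1-z),\qquad X^j(\omega)=\{(z,q):\ 0\le z\le1,\ \ 0\le q\le(1-z)m_j(\omega)+z\,n_j(\omega)\}.$$

Let $PC\equiv1$, and let $D$ be a constant larger than $\sum_j\|m_j+n_j\|_\infty$.

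Every plan has a positive deficit, so (4) forces $\pi\equiv1$. Then (5) forces production at full capacity. An equilibrium exists, because each agent is left to maximize a continuous function of $z\in[0,1]$.

In a $\gamma$-equilibrium we have $\bar z^j<1$ for all $j$. Otherwise, (6) with $(z,q)=(0,m_j)$ would give $\gamma U_{\rho_j}(n_j)\ge U_{\rho_j}(m_j)-\beta$, contrary to the choice of $\beta$.

Now increase every $\bar z^j$ by $\tau:=\min_j(1-\bar z^j)>0$, and produce at the new full capacity. Each investment cost falls by $\beta\tau$, and the deficit falls by $\tau\sum_j(n_j-m_j)\ge\tau\sigma$. In any cost game, the new plan has a strictly smaller sum of objectives. Hence the original plan is not a VE. □

For $\gamma=1$, the theorem shows that risk neutrality under a common probability is necessary as well as sufficient.

**Corollary 7 (Exact Equivalence).** *Under (H1) and (H2), the following statements are equivalent.*

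1. *In every market, the equilibrium plans are exactly the VE of some cost game.*
2. *In every market that has equilibria, at least one equilibrium plan is a VE of some cost game.*
3. *$\mathscr R$ consists of a single expectation $\mathbb E[\xi\,\cdot\,]$.*

*Proof.* Clearly 1 implies 2. By item 2 of Theorem 6, statement 2 forces $\Gamma=1$, which is statement 3 by Proposition 5. Under 3, consider (10) with $t_i=1$. The agents' relaxed problems are their profit maximization problems, and the representative's optimality condition is (4). This gives 1. □

**Remark 8 (Hedging Costs).** The risk-averse game of [10] guarantees no finite factor, even for small $\kappa>0$.

Take two equally likely scenarios and $\rho^0=\mathbb E$. Let there be one agent, with the measure (2) for $\varepsilon=1/2$, no investment, unit operating cost $1$, and $0\le q\le D:=1_1$. Let $PC\equiv1+\kappa/2$. The sum of the objectives is $\kappa q(1)/4$, so the only VE is $q=0$, for which $PC$ is a multiplier. The deficit forces $\pi(1)>1$ while the agent earns nothing, so (5) and (6) fail for every $\gamma$. By contrast, the calibrated game guarantees the factor $1/(1-\kappa)$.

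## 5 Capacity Expansion Markets

In a *capacity market*, the goods $g$ represent periods or load blocks. Agent $i$ builds a capacity $z^i\ge0$ at unit cost $I_i>0$. It sells quantities $0\le q^i_g\le a^i_gz^i$, produced at unit costs $c^i_g$. The availability coefficients $a^i_g$, the costs $c^i_g$, the demand and the cap are bounded, nonnegative and random.

### 5.1 Subsidies and the Cost of Exact Equilibria

Condition (5) now says that a plant runs at full capacity where $\pi_g>c^i_g$ and is idle where $\pi_g<c^i_g$. Its operating profit is then $\bar z^iM^i$, with the unit margin

$$M^i:=\sum_ga^i_g\,[\pi_g-c^i_g]^+.$$

By homogeneity, (6) becomes

$$U^i(M^i)\le I_i,\qquad\text{and}\qquad\gamma\,U^i(M^i)\ge I_i\ \text{ if }\bar z^i>0.\tag{11}$$

Thus a $\gamma$-equilibrium is the same thing as an exact equilibrium for some unit investment costs in $[I_i/\gamma,I_i]$; one may take $\max\{U^i(M^i),I_i/\gamma\}$. In other words, it is sustained by subsidizing at most a fraction $1-1/\gamma$ of each investment. In item 2 of Proposition 5, the critical subsidy rate is exactly $\kappa$.

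The threshold also has a meaning that involves only exact equilibria. For a density $\xi$ and weights $t_\rho>0$, define the total cost of a plan by

$$TC:=\sum_i\frac{I_iz^i}{t_i}+\mathbb E[\xi W],\qquad W:=\sum_i\langle c^i,q^i\rangle+\langle PC,q^0\rangle.$$

Up to a constant, this is the sum of the objectives (10). It is therefore minimized by any VE of the calibrated game.

**Theorem 9 (Cost of Exact Equilibria).** *Assume (H1).*

1. *For a calibration at level $\gamma$, the total cost of any equilibrium of a capacity market is at most $\gamma$ times that of any plan.*
2. *If $\gamma<\Gamma$, some capacity market has an equilibrium whose total cost exceeds $\gamma$ times that of another plan, for every choice of $\xi$ and $(t_\rho)$.*

*Proof.* Let $\pi$ and $M^i$ be the price and margins at an equilibrium. By (3) and (4), every plan satisfies $W\ge\langle\pi,D\rangle-\sum_iz^iM^i$, with equality for the equilibrium plan. Marking the latter with bars,

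$$\mathbb E[\xi\bar W]+\sum_i\bar z^i\,\mathbb E[\xi M^i]\ \le\ \mathbb E[\xi W]+\sum_iz^i\,\mathbb E[\xi M^i].$$

An equilibrium satisfies (11) with factor $1$. Together with (7), this gives $\mathbb E[\xi M^i]\le\gamma I_i/t_i$ for all $i$, and $\mathbb E[\xi M^i]\ge I_i/t_i$ when $\bar z^i>0$. Since $W\ge0$, item 1 follows.

For item 2, take a solution of (8) with positive $m_j$ and $n_j$. Consider one good, no operating costs, $PC\equiv1$ and $D=\sum_jm_j$. For each $j$, introduce two agents with the measure $\rho_j$. The first has availability $m_j$ and unit cost $U_{\rho_j}(m_j)$. The second has availability $n_j$ and unit cost $U_{\rho_j}(n_j)$.

At $\pi\equiv1$ all agents break even. So building one unit of each plant of the first kind, and nothing else, is an equilibrium. Its total cost is $\sum_jU_{\rho_j}(m_j)/t_{\rho_j}$. One unit of each plant of the second kind also covers the demand, at total cost $\sum_jU_{\rho_j}(n_j)/t_{\rho_j}$. The claim follows from (8). □

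### 5.2 Existence of Rational Solutions

Before discussing computation, we check that the objects to be computed exist and have short descriptions. The argument is standard.

**Proposition 10 (Rational Approximate Equilibria).** *Fix a finite $\Omega$, a finite family $\mathscr R$ satisfying (H1), and $\gamma>1$. Every capacity market with rational data has a rational $\gamma$-equilibrium of polynomial encoding length.*

*Proof.* Fix $\rho\in\mathscr R$. For each $Y$ in the unit simplex, (1) and (H1) give a rational linear form that dominates $U_\rho$ on the nonnegative orthant and is smaller than $\gamma U_\rho$ near $Y$. By compactness, a minimum $\tilde U_\rho$ of finitely many such forms satisfies $U_\rho\le\tilde U_\rho\le\gamma U_\rho$ on the orthant. It does not depend on the market.

Choose $Z>0$ with $a^i_g(k)Z>D_g(k)$ whenever $a^i_g(k)>0$. Consider the variables $z^i\in[0,Z]$, $u^i_g(k)\in[0,1]$ and $\pi_g(k)\in[0,PC_g(k)]$, and attach to them the respective coefficients

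$$\tilde U^i(M^i)-I_i,\qquad\pi_g(k)-c^i_g(k),\qquad D_g(k)-\sum_ia^i_g(k)u^i_g(k)z^i.$$

A variational inequality with a continuous mapping on a nonempty compact convex set has a solution [7, Corollary 2.2.5]. Hence there is a point at which each variable is at its upper bound if its coefficient is positive, and at zero if its coefficient is negative.

Suppose $z^i=Z$. Then $M^i\ne0$, so $a^i_g(k)>0$ and $\pi_g(k)>c^i_g(k)$ for some $g$ and $k$. Thus $u^i_g(k)=1$, supply exceeds demand, and $\pi_g(k)=0$, a contradiction. Therefore $\tilde U^i(M^i)\le I_i$, with equality if $z^i>0$. These relations imply (11).

Put $q^i_g=a^i_gu^i_gz^i$. Where supply falls short, the price is at the cap and the deficit fills the gap. Where supply exceeds demand, the price is zero and only plants with zero cost run, so their output can be scaled down. We obtain (3), (4) and (5).

The plans and prices satisfying (3)–(5) and the relations for $\tilde U^i$ form a finite union of polyhedra. Each polyhedron is obtained by selecting the active linear pieces and one side of each complementarity condition, so it has a rational description of polynomial length. One of them is nonempty, and hence contains a rational point of polynomial length [17, Chapter 10]. □

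## 6 Computing Equilibria below the Threshold

Theorem 6 does not exclude that a method unrelated to cost minimization could improve on $\Gamma$. We now address this possibility. Throughout the section, $\Omega$ and $\mathscr R$ are finite. In Subsections 6.1 and 6.2 we fix $\gamma<\Gamma$, and the constants depend only on $\Omega$, $\mathscr R$ and $\gamma$.

### 6.1 A Group of Investors

We first split the functions $n_j$ in (8) into payments that occur in a single scenario.

**Lemma 11 (Single-Scenario Form).** *There exist a finite set $\mathscr E$, measures $\rho_e\in\mathscr R$, scenarios $k_e$, positive rationals $b_e$, $I_e$ and $w_e(k)$ for $e\in\mathscr E$ and $k\in\Omega$, and a rational $\theta\in(1,2]$, such that $\sum_ew_e(k)=1$ for all $k$ and*

$$\gamma\,\theta\,b_e\,U_{\rho_e}(1_{k_e})\ <\ I_e\ <\ U_{\rho_e}(w_e\nu)\quad\text{for all }e,\qquad\text{where }\nu:=\sum_{f\in\mathscr E}b_f1_{k_f}.\tag{12}$$

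*Proof.* Take a solution of (8) with positive $m_j$ and $n_j$. Let $\mathscr E$ be the set of pairs $e=(j,k)$, and put

$$\rho_e=\rho_j,\qquad k_e=k,\qquad b_e=n_j(k),\qquad\hat m_e=\frac{n_j(k)U_{\rho_j}(1_k)}{\sum_ln_j(l)U_{\rho_j}(1_l)}\,m_j.$$

By superadditivity, the denominator is at most $U_{\rho_j}(n_j)$. So (8) gives

$$U_{\rho_e}(\hat m_e)>\gamma b_eU_{\rho_e}(1_{k_e}),\qquad\sum_e\hat m_e=\sum_jm_j<\sum_jn_j=\nu.$$

These inequalities are strict, so we may perturb $\hat m_e$ and $b_e$ to positive rational values. Set $w_e=\hat m_e/\sum_f\hat m_f$. Then $w_e\nu\ge\hat m_e$, which leaves room to choose $\theta$ and $I_e$ as in (12). □

By (12), investor $e$ would make a strict profit from the share $w_e$ of the revenue $\nu$. Yet the payment $\theta b_e$ in scenario $k_e$ alone does not cover its cost, even after multiplication by $\gamma$. These insufficient payments add up to $\theta\nu$, which exceeds $\nu$. This surplus will allow us to amplify signals.

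Put $C:=1/\min_{e,k}w_e(k)$. Choose a rational $B$, and define $\eta$, by

$$B>\frac{C\max_eI_e}{\min_{e,k}U_{\rho_e}(1_k)},\qquad\eta:=\min\Big\{1,\ \frac{\min_eb_e}{2^{|\mathscr E|}B}\Big\}.$$

### 6.2 A Market for a Fixed-Point Equation

Let $V$ be a finite set. Let $G=(G_{vu})_{v,u\in V}$ be a nonnegative rational matrix with zero diagonal and row sums at most $2$. We call a column *weak* if its sum is at most $\eta$. We require every other column to have exactly one nonzero entry, which is at most $\theta$ and is the only nonzero entry in its row. Finally, let $d_v\ge1$ and $0<\delta\le1/C$ be rational.

We build a capacity market with no operating costs and with price cap $B$. For $F\subset\mathscr E$, write $w_F:=\sum_{f\in F}w_f$.

**Agents.** For each $v\in V$ and $f\in\mathscr E$ there is an agent $(v,f)$, with risk measure $\rho_f$, unit cost $I_f$ and capacity $z_{vf}$.

**Goods.** For each $v\in V$, $e\in\mathscr E$ and nonempty $F\subset\mathscr E$ there is a good $(v,e,F)$. Outside scenario $k_e$, its demand and all its availability coefficients are zero. In scenario $k_e$:

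- its demand is $d_v-\delta\,(1/w_F(k_e)-1)$, which is positive;
- each agent $(v,f)$ with $f\in F$ has availability $w_f(k_e)/w_F(k_e)$;
- each agent $(u,e)$ with $u\ne v$ has availability $G_{vu}$;
- all other agents have availability zero.

**Proposition 12 (Enforcing the Equation).** *In every $\gamma$-equilibrium of this market, the numbers $x_v:=\min_fz_{vf}$ satisfy*

$$0\ \le\ [(d-Gx)_v]^+-x_v\ \le\ 3C\delta\qquad\text{for all }v\in V.\tag{13}$$

*Proof.* Let $\pi_{veF}$ be the price of good $(v,e,F)$ in scenario $k_e$, and put $p_{ve}:=\sum_F\pi_{veF}$. These prices are nonnegative: at a negative price there would be neither output nor deficit, while demand is positive. The margin of agent $(v,f)$ is therefore

$$M^{vf}=\sum_e\sum_{F\ni f}\frac{w_f(k_e)}{w_F(k_e)}\,\pi_{veF}\,1_{k_e}\ +\ s_{vf}1_{k_f},\qquad s_{vf}:=\sum_{v'}G_{v'v}\,p_{v'f}.\tag{14}$$

*Step 1: there is no deficit.* For $f\in F$ we have $M^{vf}\ge\pi_{veF}1_{k_e}/C$. By (11) and the choice of $B$, it follows that $\pi_{veF}<B$. Hence all deficits vanish, and $p_{ve}\le2^{|\mathscr E|}B$.

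*Step 2: consequences of market clearing.* Put $T_{ve}:=d_v-\sum_uG_{vu}z_{ue}$, so that $T_{ve}\le(d-Gx)_v$. For good $(v,e,F)$, available capacity minus demand, multiplied by $w_F(k_e)$, equals

$$H_{ve}(F):=\sum_{f\in F}w_f(k_e)(z_{vf}-T_{ve})+\delta\sum_{f\notin F}w_f(k_e).$$

By Step 1, $H_{ve}(F)\ge0$ for nonempty $F$, and the formula gives $H_{ve}(\emptyset)=\delta$. Taking singletons for $F$, we get

$$x_v\ge T_{ve}-(C-1)\delta\qquad\text{for all }v\text{ and }e.\tag{15}$$

Suppose $\pi_{veF}>0$. Then all available capacity is used, so $H_{ve}(F)=0$. In particular, some $f\in F$ has $z_{vf}\le T_{ve}$. Moreover, $F$ minimizes $H_{ve}$ over all subsets of $\mathscr E$. Adding or removing one element shows that $z_{vf}\ge T_{ve}+\delta$ for $f\notin F$, and $z_{vf}\le T_{ve}+\delta$ for $f\in F$. Together with (15), this gives

$$\pi_{veF}>0\ \Longrightarrow\ \begin{cases}x_v\le T_{ve},\\ F\text{ contains every }f\text{ with }z_{vf}=x_v,\\ z_{vf}\le x_v+C\delta\ \text{ for all }f\in F.\end{cases}\tag{16}$$

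*Step 3: for each $v$, there is an $e$ with $p_{ve}<b_e$.* Suppose not, and take $f$ with $z_{vf}=x_v$. By (16), $f\in F$ whenever $\pi_{veF}>0$. Since $w_F\le1$, formula (14) gives

$$M^{vf}\ge w_f\sum_ep_{ve}1_{k_e}\ge w_f\nu.$$

Then $U_{\rho_f}(M^{vf})>I_f$ by (12), contradicting (11).

*Step 4: the left inequality in (13).* For every $u$, there is an $e$ with $s_{ue}\le\theta b_e$. If column $u$ is weak, this holds for all $e$, by Step 1 and the choice of $\eta$. Otherwise $s_{ue}=G_{vu}p_{ve}$ for a single $v$, with $G_{vu}\le\theta$, and Step 3 applies.

Take any such $e$, and suppose $z_{ue}>0$. By (11) and (12),

$$\gamma U_{\rho_e}(M^{ue})\ge I_e>\gamma U_{\rho_e}(s_{ue}1_{k_e}).$$

So the double sum in (14) is nonzero for this agent. That is, $\pi_{ue'F}>0$ for some $e'$ and some $F\ni e$. By (16),

$$x_u\le T_{ue'}\le(d-Gx)_u\qquad\text{and}\qquad z_{ue}\le x_u+C\delta.$$

If instead $z_{ue}=0$, then $x_u=0$. In both cases $x_u\le[(d-Gx)_u]^+$. We have also shown that

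$$z_{ue}\le x_u+C\delta\quad\text{for all }e,\text{ whenever column }u\text{ is weak}.\tag{17}$$

*Step 5: the right inequality in (13).* Suppose row $v$ has a nonzero entry in a column $u$ that is not weak. This is the only nonzero entry of the row, so choosing $e$ with $z_{ue}=x_u$ gives $T_{ve}=(d-Gx)_v$. Otherwise, (17) and the bound on the row sums give $T_{ve}\ge(d-Gx)_v-2C\delta$ for every $e$. In both cases (15) yields $x_v\ge(d-Gx)_v-3C\delta$. Since $x_v\ge0$, the proof is complete. □

### 6.3 The Computational Threshold

We use the following result of Chen, Deng and Teng [3, Theorem 1.2, with $c=1$]. Given a bimatrix game with rational payoff matrices $R,R'\in[0,1]^{r\times r}$, it is PPAD-hard to find mixed strategies from which neither player can gain more than $1/r$ by deviating.

**Theorem 13 (Computational Optimality of the Game).** *Fix a finite $\Omega$, a finite family $\mathscr R$ satisfying (H1), and $\gamma>1$. Consider the problem of computing a $\gamma$-equilibrium of a capacity market with rational data.*

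1. *If $\gamma>\Gamma$, the problem is solved in polynomial time by one linear program. The same holds for $\gamma=\Gamma$ if some calibration at that level has rational $\xi(k)\mathbb P(k)$ and $t_\rho$.*
2. *If $\gamma<\Gamma$, the problem is PPAD-hard, even when all operating costs are zero.*

*Proof.* Let $\gamma>\Gamma$. Take a calibration at level $\Gamma$, and $\alpha>1$ with $\alpha^3\Gamma\le\gamma$. Replace the probabilities $\xi(k)\mathbb P(k)$ by rational probabilities within a factor $\alpha$, and each $t_\rho$ by a rational in $[\alpha t_\rho,\alpha^2t_\rho]$. The result is a rational calibration at level $\gamma$.

For a rational calibration, minimizing $TC$ over all plans is a linear program. It is feasible, with $q^0=D$, and its objective is nonnegative. Compute a primal-dual solution, and divide the multiplier of (3) in scenario $k$ by $\xi(k)\mathbb P(k)$. This gives a VE of the calibrated game together with its multiplier. Item 1 now follows from Theorem 6.

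For item 2, we symmetrize the bimatrix game in the classical way [9]. Let $n=2r$, let $J$ be the $r\times r$ matrix of ones, and put

$$A:=\begin{pmatrix}2J&(3J-R)/2\\(3J-R'^{\top})/2&2J\end{pmatrix}.$$

The entries of $A$ lie in $[1,2]$, and those of its off-diagonal blocks lie in $[1,3/2]$. Let $L$ be the least positive integer with $\theta^{2L}\ge2n/\eta$, and set

$$\tau:=\frac1{128n^2},\qquad\delta:=\frac{\tau}{15nLC}.$$

Take $V=\{1,\dots,n\}\times\{0,\dots,2L\}$ and $d_{(a,j)}=\theta^j$. The only nonzero entries of $G$ are

$$G_{(a,j),(a,j-1)}=\theta\quad(1\le j\le2L),\qquad G_{(a,0),(a',2L)}=\theta^{-2L}(A-\mathrm{Id})_{aa'}.$$

The columns $(a',2L)$ are weak. Every other column has a single nonzero entry $\theta$, alone in its row. The diagonal is zero and all row sums are at most $2$, so Proposition 12 applies. Since $L=O(\log n)$ and $\mathscr E$ is fixed, the market is built in polynomial time.

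Given a $\gamma$-equilibrium, put $y^j_a:=x_{(a,j)}/\theta^j$. By (13), $y^j_a\in[0,1]$ and $|y^j_a-(1-y^{j-1}_a)|\le3C\delta$ for $j\ge1$. Writing $y:=y^0$, we get $\|y^{2L}-y\|_\infty\le6LC\delta$. Now (13) at $(a,0)$ gives

$$\big|\min\{y_a,(Ay)_a-1\}\big|=\big|y_a-[1-((A-\mathrm{Id})y)_a]^+\big|\le3C\delta+12nLC\delta\le\tau.$$

It remains to round $y$. Let $y'$ be obtained by setting to zero the entries of $y$ that are at most $\tau$. Then $(Ay')_a\ge1-(2n+1)\tau\ge1/2$ for all $a$, and $(Ay')_a\le1+\tau$ whenever $y'_a>0$. In particular, $\sum_ay'_a\ge1/4$. Let $\hat y:=y'/\sum_ay'_a$. Then

$$\hat y_a>0\ \Longrightarrow\ (A\hat y)_a-\min_{a'}(A\hat y)_{a'}\le4(2n+2)\tau\le\frac1{8n}.\tag{18}$$

Let $\lambda$ be the mass of the first block of $\hat y$. The entries of $A\hat y$ are at most $3/2+\lambda/2$ in the first block, and at least $2-\lambda$ in the second. If $\lambda<1/4$, these two bounds differ by more than $1/8$, while the second block has positive mass. This contradicts (18). By symmetry, both blocks have mass at least $1/4$.

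Normalize the two blocks to obtain mixed strategies $\hat y^{(1)}$ and $\hat y^{(2)}$. In the first block, $A\hat y$ equals a constant minus $\frac{1-\lambda}{2}R\hat y^{(2)}$. In the second, it equals a constant minus $\frac{\lambda}{2}R'^{\top}\hat y^{(1)}$. By (18), every pure strategy in use is within $1/n\le1/r$ of a best response. This solves the problem of [3]. □

The theorem applies already to two equally likely scenarios, with all agents using the measure (2) for $\varepsilon=1/2$ and some $\kappa\in(0,1)$. In that case, an equilibrium with investment subsidies of at most the fraction $\kappa$ is found by linear programming. For any fixed smaller positive fraction, the problem is PPAD-hard.

## Concluding Remarks

Risk aversion destroys the exact equivalence between profit maximization and cost minimization, and $\Gamma$ measures the loss. Our lower bounds are worst-case statements, so a particular market may behave much better. The hardness result also uses the fact that Definition 1 keeps dispatch and market clearing exact.

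Assumption (H1) excludes the pure Average Value-at-Risk, for which $\kappa=1$. The negative part of Theorem 6 nevertheless extends to it. Suppose $\Omega$ has a partition $A_1,\dots,A_K$ into events of probability at most $1-\varepsilon$. Then $n_j=1_{A_j}$ and $m_j=1/(2K)$ satisfy (8) for every $\gamma$, and the same construction shows that no cost game guarantees a finite factor.

Finally, we have not considered financial contracts. Since complete risk markets restore an optimization formulation [15], [14], it would be interesting to determine the threshold when only some securities are traded. The multistage case is also left open.
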